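# The Degree of Transformed Linear Chebyshev Approximation on Convex Classes

Claude

*Autonomous unpublished manuscript*

Families $w\,\phi(L)$, with $\phi$ monotone and $L$ an $n$-dimensional linear space, are compared with linear spaces as means of uniformly approximating a compact class of functions. Let the class be convex and symmetric, lie in the unit ball, and contain the constant $1$. If such a family attains error $\varepsilon$, then a linear space of dimension $5n$ attains error $O(\sqrt\varepsilon\,\log(2n/\varepsilon))$. For a fixed order function $\phi$ and a fixed $w$ without zeros, dimension $n$ gives error $O(\varepsilon\log^2(2/\varepsilon))$. On Sobolev balls compactly embedded in the continuous functions, no monotone transformation improves the order of the Kolmogorov widths. Without the constants the gain can be exponential. A convex symmetric class is constructed whose Kolmogorov widths decrease at best logarithmically, while $w\sinh(L)$ converges like a power of $n$.

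---

Throughout, $W$ is compact Hausdorff and $\|\cdot\|$ is the supremum norm. Dunham [6, 7] studied approximation by the functions

$$w(x)\,\phi(\ell(x)),\qquad \ell\in L,$$

where $w\in C(W)$, $L$ is an $n$-dimensional subspace of $C(W)$, and $\phi$ is an *order function*: a continuous monotone map of the line into the extended line, strictly monotone where finite. He showed that much of the linear theory survives, including, under Haar and existence hypotheses, Stiefel's exchange method. We ask how much accuracy the transformation can gain.

For lower bounds we admit more general families. A *transformed family of dimension $n$* consists of the functions $\phi(x,\ell(x))$, $\ell\in L$. Here $L$ is any space of real functions on $W$ with $\dim L\le n$, and each $\phi(x,\cdot)$ is a monotone function with extended real values. No continuity is required. For $K\subset C(W)$ and $n\ge1$ define

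$$\tau_n(K)=\inf_{\phi,L}\ \sup_{f\in K}\ \inf_{\ell\in L}\|f-\phi(\cdot,\ell(\cdot))\|.$$

Thus the transformation may depend on $K$, $n$ and $x$, but not on $f$. Taking $\phi(x,t)=t$ and $L\subset C(W)$ gives the Kolmogorov width $d_n(K)$, so $\tau_n\le d_n$.

We prove converses for compact convex symmetric classes containing a nonzero constant. Apart from logarithms and a factor 5 in the dimension, a transformation can at most square the error (Theorem 1). A fixed order function with a fixed nonvanishing $w$ gains at most two logarithms (Theorem 2). For Sobolev balls compactly embedded in $C$, $\tau_n$ and $d_n$ have the same order (Theorem 3). For convex symmetric classes without constants, the dimension needed can drop from exponential to polynomial in $1/\varepsilon$ (Theorem 4).

The known lower bounds for nonlinear approximation do not settle the question. A transformed family has pseudo-dimension at most $n$. On a Sobolev ball of smoothness $\alpha$ in $s$ variables, the theorem of Maiorov and Ratsaby [10] therefore gives $\tau_n\ge cn^{-\alpha/s}$. This is the order attained by adaptive piecewise polynomials [3], and it is smaller than $d_n$ when the integrability exponent is below 2. Forster's bound on sign rank [8] tolerates monotone transformations, but needs a sign matrix of small norm. Cohen and DeVore [5] compare the widths of a set and of its image under a fixed holomorphic map, with the loss of a power of $n$.

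In the other direction, sparse vectors can be obtained by thresholding the elements of a small subspace, as the dual certificates of Candès and Tao [4] show. For finite nonconvex sets, Razborov's bound [11] implies that thresholding can reduce the dimension exponentially.

Logarithms are natural unless a base is shown. The letters $c,C$ in estimates denote positive constants, which are absolute unless stated otherwise.

## PRELIMINARIES

**DEFINITION.** A *class* is a bounded equicontinuous subset of $C(W)$. A class $K$ is *unital* if it is convex, $K=-K$, $1\in K$, and $\|f\|\le1$ for all $f\in K$.

Every convex symmetric class containing a nonzero constant lies between two multiples of a unital class. Both widths are homogeneous and increase with the class.

**LEMMA 1.** *For a class $K$, $d_n(K)$ is the supremum of $d_n(K|_Y)$ over the finite subsets $Y$ of $W$.*

*Proof.* Restriction does not increase the width. Given $\delta>0$, equicontinuity provides a finite $Y$ and a continuous partition of unity $\{\pi_y:y\in Y\}$ with $\|f-\sum f(y)\pi_y\|\le\delta$ for all $f\in K$. The map $v\mapsto\sum v(y)\pi_y$ has norm one, so $d_n(K)\le d_n(K|_Y)+\delta$. ∎

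Suppose a transformed family approximates each member of $K$ within $\varepsilon$. By changing the sign of all members of $L$ at some points, we may assume that every $\phi(x,\cdot)$ is nondecreasing. For $f\in K$ choose $\ell_f\in L$ giving error at most $\varepsilon$. Then

$$f(x)-g(x)>2\varepsilon\quad\text{implies}\quad \ell_f(x)>\ell_g(x),\qquad f,g\in K. \tag{1}$$

Property (1) is preserved if we restrict to a subset of $W$, subtract one element of $L$ from every $\ell_f$, or divide all members of $L$ by a positive function.

## LINEARIZATION

In this section and the next, $W$ is finite, $K$ is unital, (1) holds with $\dim L\le n$, and $r$ is a parameter with

$$0<9\varepsilon\le r\le 1/32.$$

The approximations to the constants supply an inverse of the transformation. Put $h=3\varepsilon$. Let $\chi_x$ be the piecewise linear function with $\chi_x(kh)=\ell_{kh}(x)$ for all integers $k$ with $|kh|\le1$. By (1) it is strictly increasing.

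Let $f\in K$ and $|f(x)|\le3/4$, and choose $k$ with $kh\le f(x)\le(k+1)h$. Comparing $f$ with the constants $(k-1)h$ and $(k+2)h$ gives

$$\chi_x(f(x)-2h)\le\ell_f(x)\le\chi_x(f(x)+2h). \tag{2}$$

Let $\rho(u)=\exp(-u^2/r)$. After subtracting $\ell_0$ and dividing $L$ by a positive function, we have

$$\chi_x(0)=0,\qquad\int_{-1/2}^{1/2}\rho(u)\chi_x'(u)\,du=1,\qquad x\in W. \tag{3}$$

Define

$$W_\pm=\Big\{x:\int_{1/2-4r}^{1/2}\rho(u)\chi_x'(\pm u)\,du>\varepsilon\Big\},\qquad W_0=W\setminus(W_+\cup W_-).$$

On $W_0$, averaging over added constants makes $\chi_x$ nearly analytic. We can then differentiate it away.

**LEMMA 2.** *Let $q=\lceil\log_2(1/\varepsilon)\rceil$. For each $f\in K$ there is $v\in L$ with $|f-v|\le83\varepsilon q/r$ on $W_0$.*

*Proof.* Let $I=[-\frac12+2r,\frac12-2r]$. For $a\in I$ let $[a]$ be the result of rounding $a$ toward zero to a multiple of $h$. For $|\lambda|\le r$ the function $[a]+\lambda f$ lies in $K$. Put

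$$v_\lambda=\int_I\ell_{[a]+\lambda f}\,\rho(a)\,da\in L,\qquad \Psi_x(t)=\int_I\chi_x(a+t)\rho(a)\,da,\quad |t|\le2r.$$

By (2),

$$\Psi_x(\lambda f(x)-9\varepsilon)\le v_\lambda(x)\le\Psi_x(\lambda f(x)+9\varepsilon). \tag{4}$$

Consider the entire function

$$G_x(z)=\int_{-1/2}^{1/2}\rho(u-z)\chi_x'(u)\,du.$$

For $|u|\le\frac12$ and $|z|\le2r$ we have $|\rho(u-z)|\le e^{2+4r}\rho(u)\le9\rho(u)$. By (3), $G_x(0)=1$ and $|G_x(z)|\le9$ for $|z|\le2r$.

The derivative $\Psi_x'(t)$ is the integral defining $G_x(t)$, taken over $I+t$ only. This interval lies in $[-\frac12,\frac12]$ and contains $[-\frac12+4r,\frac12-4r]$. Hence for $x\in W_0$ and $|t|\le2r$,

$$0\le\Psi_x'(t)\le9,\qquad|G_x(t)-\Psi_x'(t)|\le18\varepsilon.$$

Let $T_x$ be the Taylor polynomial of $G_x$ at $0$ of degree $q-1$. Cauchy's estimates give $|G_x-T_x|\le18\cdot2^{-q}\le18\varepsilon$ on $[-r,r]$. Define

$$P_x(\lambda)=\Psi_x(0)+\int_0^{\lambda f(x)}T_x(t)\,dt.$$

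This is a polynomial in $\lambda$ of degree at most $q$, and $P_x'(0)=f(x)$. By (4) and the estimates above,

$$|v_\lambda(x)-P_x(\lambda)|\le81\varepsilon+36\varepsilon r\le83\varepsilon,\qquad x\in W_0,\quad|\lambda|\le r.$$

Bernstein's inequality states that $|P'(0)|\le(q/r)\max_{[-r,r]}|P|$ when $\deg P\le q$. By duality there are finitely many $\lambda_i\in[-r,r]$ and coefficients $\mu_i$, with $\sum|\mu_i|\le q/r$, such that $P'(0)=\sum\mu_iP(\lambda_i)$ for all such $P$. These do not depend on $x$. Take $v=\sum\mu_iv_{\lambda_i}$. ∎

## POINTS OF RAPID GROWTH

On $W_+$ and $W_-$ we show that $f$ is nearly determined by its values at fewer than $2n$ points. The points are chosen as in the convexified packings of Artstein, Milman, Szarek, and Tomczak-Jaegermann [1].

**LEMMA 3.** *Suppose that $\Delta=2r\log(5n^2/\varepsilon)$ is at most $1/8$. On each of $W_+$ and $W_-$ there is a linear space of dimension less than $2n$ which approximates every $f\in K$ within $16\Delta$.*

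*Proof.* Replacing $\ell_f$ by $-\ell_{-f}$ preserves (1) and (3) and interchanges the two sets. It therefore suffices to treat $W_+$, assumed nonempty.

Put $b=\frac12-4r$ and $\eta=1/(5n^2)$. For $x\in W_+$ we have $\chi_x(\frac12)\ge\varepsilon/\rho(b)$, while (3) gives $\chi_x(b-\Delta)\le1/\rho(b-\Delta)$. Since $2b-\Delta\ge\frac12$,

$$\chi_x(b-\Delta)/\chi_x(\tfrac12)\le\varepsilon^{-1}\exp(-\Delta(2b-\Delta)/r)\le\eta. \tag{5}$$

Given $f\in K$, let $g=a+f/8$, with the constant $a$ chosen so that $\max_{W_+}g=\frac12+2h$. Then $g\in K$, and $\frac14\le g\le\frac34$ on $W_+$. Put

$$u_f(x)=\ell_g(x)/\chi_x(\tfrac12),\qquad x\in W_+.$$

All the $u_f$ lie in one space of dimension at most $n$. By (2), $u_f\ge0$ and $\max u_f\ge1$. Let $\Gamma=8(4h+4r+\Delta)$, so that $\Gamma\le16\Delta$. If $f(x)\le\max_{W_+}f-\Gamma$, then $g(x)+2h\le b-\Delta$, and (2) and (5) give $u_f(x)\le\eta$.

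We now select functions and points. Start with $f_1=0$. Once $f_i$ is chosen, let $x_i$ maximize $u_{f_i}$ on $W_+$. Then choose, if possible, $f_{i+1}\in K$ with

$$\max_{j\le i}f_{i+1}(x_j)<\max_{W_+}f_{i+1}-\Gamma.$$

Suppose $2n$ points are obtained. The matrix $U=(u_{f_i}(x_j)/u_{f_i}(x_i))$ has rank at most $n$. Its entries lie in $[0,1]$, equal $1$ on the diagonal, and are at most $\eta$ below it. Let $T$ be its upper triangular part, including the diagonal. All singular values of $T$ are at most $2n$. The last $n$ of them are at most the operator norm of $U-T$, which is at most $2n\eta$. Thus

$$1=\det T\le(4n^2\eta)^n<1,$$

a contradiction.

The selection therefore stops with $k<2n$ points. Then $f(x)\le\max_{j\le k}f(x_j)+\Gamma$ for all $f\in K$ and $x\in W_+$. By the minimax theorem, each $x\in W_+$ has a probability vector $(p_1(x),\dots,p_k(x))$ with

$$f(x)-\sum_jp_j(x)f(x_j)\le\Gamma,\qquad f\in K.$$

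Since $K=-K$, the absolute value is also at most $\Gamma$. The span of $p_1,\dots,p_k$ is the required space. ∎

## COMPARISON WITH LINEAR APPROXIMATION

We return to arbitrary compact $W$.

**THEOREM 1.** *Let $K$ be a unital class and let $\tau_n(K)<\varepsilon\le1$. Then*

$$d_{5n}(K)\le C\sqrt\varepsilon\,\log(2n/\varepsilon).$$

*Proof.* By Lemma 1 we may take $W$ finite. Since $d_{5n}(K)\le1$, we may assume that $\sqrt\varepsilon\log(2n/\varepsilon)$ is below a small absolute constant. Then $r=\sqrt\varepsilon$ meets the conditions of Lemmas 2 and 3. Take the direct sum of the spaces they provide on $W_0$, $W_+$ and $W_-\setminus W_+$. ∎

In particular, for a unital class, $\tau_n=O(n^{-\beta})$ with $\beta>0$ implies $d_n=O(n^{-\beta/2}\log n)$. When the transformation is fixed and $w$ has no zeros, the square root disappears.

**THEOREM 2.** *Let $\phi$ be an order function and let $w\in C(W)$ have no zeros. There is a constant $C_1$, depending only on $w$ and $\phi$, with the following property. If $\dim L\le n$ and $w\,\phi(L)$ approximates each member of a unital class $K$ within $\varepsilon$, where $0<\varepsilon\le1$, then*

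$$d_n(K)\le C_1\varepsilon\log^2(2/\varepsilon).$$

*Proof.* We may assume $\varepsilon$ small in terms of $w$ and $\phi$. Since $\pm1$ are approximated, $\theta(x,t)=\phi^{-1}(t/w(x))$ is defined and continuous on $W\times[-\frac34,\frac34]$. It is strictly monotone in $t$, so

$$\Lambda=\max_{x\in W}\frac{|\theta(x,\frac34)-\theta(x,-\frac34)|}{|\theta(x,\frac1{16})-\theta(x,-\frac1{16})|}<\infty.$$

Restrict to a finite subset of $W$ and take $1/r=8\log(\Lambda/\varepsilon)$. For small $\varepsilon$ we have $9\varepsilon\le r\le1/32$.

Before the normalization (3), $\chi_x(kh)=\pm\theta(x,t)$ for some $t$ with $|t-kh|\le\varepsilon$, whenever $|kh|\le\frac58$. The sign depends only on $x$. Hence

$$\chi_x(\tfrac12)-\chi_x(-\tfrac12)\le\Lambda\big(\chi_x(\tfrac18)-\chi_x(-\tfrac18)\big),$$

and normalization does not affect this inequality. By (3), the integrals defining $W_\pm$ are at most

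$$\Lambda\rho(\tfrac38)/\rho(\tfrac18)=\Lambda e^{-1/(8r)}=\varepsilon.$$

So $W_+$ and $W_-$ are empty, and Lemmas 2 and 1 finish the proof. ∎

The square root in Theorem 1 can also be avoided by passing to a suitable subclass. The next class is, for $\alpha=1$, the periodic form of Barron's class [2].

**COROLLARY.** *Let $\alpha>0$. Let $K$ consist of the real functions on the $s$-dimensional torus with $\sum_k(1+|k|)^\alpha|\hat f(k)|\le1$. With constants depending on $\alpha$ and $s$,*

$$cn^{-\alpha/s}/\log^2(2n)\le\tau_n(K)\le d_n(K)\le Cn^{-\alpha/s}.$$

*Proof.* Partial Fourier sums give the upper bound. Choose $10n$ orthogonal functions $\cos(k\cdot x)$ with $0<|k|\le Cn^{1/s}$. Let $K_0$ be the absolutely convex hull of these and $1$. It is unital, and $cn^{-\alpha/s}K_0\subset K$. Bessel's inequality gives $d_{5n}(K_0)\ge\frac12$. Theorem 1 then gives $\tau_n(K_0)\ge c/\log^2(2n)$. ∎

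*Remark.* Symmetry is needed in Theorem 1. On $\{1,\dots,N\}$ consider the convex class of functions $a-\lambda(x)$, with $|a|\le1$, $\lambda\ge0$ and $\sum\lambda(x)\le1$. For $N>6^n$, a volume comparison gives $d_n\ge\frac14$.

On the other hand, the set $T=\{y:\lambda(y)>1/k\}$ has fewer than $k$ points. As in the usual proof that cyclic polytopes are neighborly, put

$$Q(x)=\prod_{y\in T}(x-y)^2,\qquad P(x)=e^{Aa}\Big(Q(x)+\sum_{y\in T}e^{-A\lambda(y)}\frac{Q(x)}{(x-y)^2}\Big).$$

The polynomial $P$ has degree at most $2k-2$, and $A^{-1}\log P$ differs from $a-\lambda$ by at most $1/k+A^{-1}\log(kN^{2k})$. Letting $A\to\infty$ gives $\tau_{2k-1}\le1/k$ for every $N$.

## SOBOLEV CLASSES

For Sobolev balls a direct argument loses neither a power nor a logarithm.

**LEMMA 4.** *Let points $x_j$ and functions $b_i$ satisfy $b_i(x_j)=\delta_{ij}$ for $1\le i,j\le4n$. Let $a>0$, and suppose $K$ contains the functions $t$ and $t\pm ab_i$ for all constants $t\in[0,a]$ and all $i$. Then $\tau_n(K)\ge a/(30\sqrt n)$.*

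*Proof.* Let (1) hold, and put $h=3\varepsilon$ and $q=\lfloor a/h\rfloor$. It suffices to show $q\le1+8\sqrt n$, for then $a/h<10\sqrt n$.

Assume $q\ge2$. The functions $g_k=\ell_{kh}$, $0\le k\le q$, increase strictly with $k$. Divide $L$ by $g_q-g_0$, so that $g_q-g_0=1$. At every point,

$$\sum_{k=1}^{q-1}(g_{k+1}-g_{k-1})\le2.$$

Hence for some $k\in\{1,\dots,q-1\}$ the mean of $g_{k+1}-g_{k-1}$ over the $4n$ points is at most $2/(q-1)$. Keep $2n$ points at which this function is at most $\beta=4/(q-1)$.

Let $u_i=\ell_{kh+ab_i}-\ell_{kh-ab_i}$. Since $kh+a\ge(q+1)h$ and $kh-a\le-h$, (1) gives $u_i(x_i)\ge1$. For $j\ne i$, both terms of $u_i(x_j)$ lie between $g_{k-1}(x_j)$ and $g_{k+1}(x_j)$.

On the points kept, the matrix $U=(u_i(x_j)/u_i(x_i))$ therefore has unit diagonal and other entries of modulus at most $\beta$. Its kernel has dimension at least $n$, so the squared Frobenius norm of $U-I$ is at least $n$. Thus $4n^2\beta^2\ge n$, which is the required bound on $q$. ∎

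**THEOREM 3.** *Let $1\le p\le\infty$, let $\alpha>s/p$ be an integer, and let $K$ be the unit ball of the Sobolev space $W_p^\alpha([0,1]^s)$. With constants depending on $\alpha,p,s$,*

$$\tau_n(K)\asymp d_n(K)\asymp n^{-\alpha/s+(1/p-1/2)_+}.$$

*Proof.* The stated upper bound for $d_n$ is classical. It rests on the work of Kashin [9]; see [14] for several variables. Since $\tau_n\le d_n$, only the lower bound for $\tau_n$ remains.

Place copies $b_i$ of one smooth bump in $4n$ disjoint cubes with side of order $n^{-1/s}$, with $b_i=1$ at the center $x_i$ of its cube. Their Sobolev norms are at most $Cn^{\alpha/s-1/p}$. Lemma 4 applies with $a=cn^{-\alpha/s+1/p}$, and this settles the case $p\le2$.

For $p>2$, take a nonzero vector $(\lambda_i)$ with $\sum\lambda_i\ell(x_i)=0$ for all $\ell\in L$. The function $f=a\sum\operatorname{sgn}(\lambda_i)b_i$ lies in $K$ for $a=cn^{-\alpha/s}$. If (1) held with $\varepsilon<a$, then $\sum\lambda_i(\ell_f-\ell_{-f})(x_i)$ would be positive, a contradiction. ∎

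For $p<2$, then, every transformed family misses the adaptive order $n^{-\alpha/s}$ by a factor of order at least $n^{1/p-1/2}$.

*Remark.* We do not know whether some unital class has $\tau_n$ smaller than $d_n$ by a power of $n$ while $d_n$ decreases like a power. In particular, the square root in Theorem 1 is not claimed to be sharp.

## CLASSES WITHOUT CONSTANTS

We construct a convex symmetric class on which a transformation gives an exponential gain. Its generators are indicator functions which no small linear space approximates, though each is a thresholded element of a small space. They overlap so little that the thresholding can be done for all their combinations.

Let $m$ be a large multiple of $2000$ and let $N=\lceil e^{0.0055m}\rceil$. For vectors $x_1,\dots,x_N,y_1,\dots,y_N$ in $\{-1,1\}^m$ put

$$t_{ij}=\langle y_i,x_j\rangle/m,\qquad S_i=\{j:t_{ij}=0.1\},\qquad H_i=\{j:t_{ij}\ge0.09\}.$$

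Let $K_m$ be the absolutely convex hull of the indicators $1_{S_i}$ on $\{1,\dots,N\}$.

**LEMMA 5.** *For all large $m$ the vectors can be chosen so that*

(i) *$|H_i\cap H_{i'}|\le9$ for $i\ne i'$;*

(ii) *$d_n(K_m)\ge m^{-1/2}$ for $n\le e^{0.0001m}$.*

*Proof.* Choose all the vectors independently and uniformly.

By Hoeffding's inequality, $\langle y_i,y_{i'}\rangle\le0.2m$ for all $i\ne i'$, except with probability at most $N^2e^{-0.02m}=o(1)$. In that case $|y_i+y_{i'}|^2\le2.4m$. Membership of $j$ in $H_i\cap H_{i'}$ requires $\langle y_i+y_{i'},x_j\rangle\ge0.18m$, which has conditional probability at most $e^{-0.00675m}$. The probability that some pair has ten common points is thus at most $N^2(Ne^{-0.00675m})^{10}=o(1)$. So (i) holds with probability tending to one.

For (ii) we build a matrix of small norm from a functional annihilating polynomials of low degree. This is the method of Razborov [11] and Sherstov [12]. Put $D=m/2000$ and

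$$\omega_k=(-1)^k\binom{2D}{D+k}4^{-D},\qquad|k|\le D.$$

Then $\sum|\omega_k|=1$ and $\omega_0\ge1/(2\sqrt D)\ge8m^{-1/2}$. Also $\sum\omega_kP(k)=0$ for polynomials $P$ of degree less than $2D$.

Say that $z\in\{-1,1\}^m$ has level $k$ if its coordinates sum to $0.1m+4k$, and let $p_k$ be the probability of level $k$. For $|k|\le D$ the entropy estimate for binomial coefficients gives

$$p_k\ge(m+1)^{-1}e^{-0.00522m}\ge1/B,\qquad B=e^{0.0053m}.$$

Let $\psi=\omega_k/p_k$ on level $k$ for $|k|\le D$, and let $\psi=0$ elsewhere. Then $|\psi|\le B$, $E|\psi|=1$ and $E\psi^2\le B$.

The mean over level $k$ of a product of $l$ distinct coordinates is a polynomial in $k$ of degree at most $l$. Hence the Walsh coefficients of $\psi$ of order $l<2D$ vanish. The product of all coordinates is constant on the support of $\psi$, so those of order $l>m-2D$ vanish too. By symmetry, each remaining coefficient is repeated at least $\binom m{2D}\ge1000^{m/1000}\ge e^{0.0069m}$ times. By Parseval's identity, its square is at most $e^{-0.0016m}$.

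Write $yx$ for the coordinatewise product. We have shown that the kernel $\psi(yx)$ defines an operator of squared norm at most $e^{-0.0016m}$ on $L_2$ of the uniform probability measure.

To pass to the sample we use the matrix Chernoff bound [13, Theorem 5.1.1]. For independent positive semidefinite matrices $X_j$ of order $q$ and operator norm at most $R$, it gives

$$E\Big\|\sum X_j\Big\|_{\rm op}\le2\Big\|\sum EX_j\Big\|_{\rm op}+R\log q. \tag{6}$$

First apply (6) to $\Sigma=\sum_j\psi(\cdot\,x_j)\otimes\psi(\cdot\,x_j)$, acting on that $L_2$ space. We get

$$E\|\Sigma\|_{\rm op}\le2Ne^{-0.0016m}+Bm\le2Bm.$$

So $\|\Sigma\|_{\rm op}\le4Bm$ with probability at least $\frac12$. Moreover $Np_k\ge e^{0.0002m}$. By the scalar Chernoff bound, with probability tending to one, for every $y$ and every $|k|\le D$ the number of $j$ with $yx_j$ at level $k$ lies between $Np_k/2$ and $2Np_k$.

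Fix $x_1,\dots,x_N$ with both properties. Every vector $R_y=(\psi(yx_j))_j$ has absolute sum at most $2N$, and hence squared Euclidean length at most $2BN$. The matrix $E_yR_yR_y^T$ is the Gram matrix of the functions $\psi(\cdot\,x_j)$, so it has the same norm as $\Sigma$.

Let $Q$ be the matrix with rows $R_{y_i}$. A second application of (6) gives $E\|Q\|_{\rm op}^2\le10NBm$. Thus $\|Q\|_{\rm op}^2\le20NBm$ with conditional probability at least $\frac12$. For large $m$ all these events and (i) occur together with positive probability.

Now let $G$ have rank at most $n$, with $|G_{ij}-1_{S_i}(j)|\le\omega_0/8$ for all $i,j$. Then

$$\sum Q_{ij}G_{ij}\ge\tfrac12\omega_0N^2-\tfrac18\omega_0\cdot2N^2=\tfrac14\omega_0N^2.$$

The Frobenius norm of $G$ is at most $2N$, so its trace norm is at most $2N\sqrt n$. The same sum is therefore at most $2N\sqrt{20NBmn}$. It follows that

$$n\ge\omega_0^2N/(1280Bm)>e^{0.0001m}$$

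for large $m$. This proves (ii). ∎

From now on the vectors are chosen as in Lemma 5.

**LEMMA 6.** *Let $w=\exp(-m^3)$ and $0<\varepsilon\le1/m$. There is a space $L$ of dimension at most $\varepsilon^{-C}$ such that $w\sinh(L)$ approximates each member of $K_m$ within $12\varepsilon$.*

*Proof.* If $\varepsilon<e^{-m}$, take the space of all functions on $\{1,\dots,N\}$. So assume $\varepsilon\ge e^{-m}$.

Put $\chi(a)=\sinh^{-1}(a/w)$ and $M=m^3+1$, so that $|\chi|\le M$ on $[-1,1]$. Let

$$u_i(j)=\big(1-\tfrac14(t_{ij}-0.1)^2\big)^b,\qquad b=\lceil40000\log(M/\varepsilon^2)\rceil.$$

Distinct values of $t_{ij}$ differ by at least $2/m$. Hence

$$u_i=1\ \text{ on }S_i,\qquad0\le u_i\le1-m^{-2}\ \text{ off }S_i,\qquad u_i\le\varepsilon^2/M\ \text{ off }H_i. \tag{7}$$

We first construct $L$. The convex hull of the rank one matrices with entries $\pm1$ is symmetric about zero and closed under entrywise products. It contains the identity matrix and $(t_{ij})$. The absolute values of the coefficients of $1-\frac14(t-0.1)^2$ sum to less than 2, so it also contains $(2^{-b}u_i(j))$.

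By sampling and Hoeffding's inequality, each member of this hull is entrywise within $\delta$ of a matrix of rank $O(\delta^{-2}\log N)$. Put $\eta=\varepsilon^4/(19M)$. There is then a space $L$ of dimension $O(4^b\eta^{-2}\log N)$ which approximates every $u_i$ and every unit vector $e_j$ within $\eta$. Since $m\le1/\varepsilon$, this dimension is at most $\varepsilon^{-C}$.

Now let $f=\sum\lambda_i1_{S_i}$ with $\sum|\lambda_i|\le1$. Put

$$T=\{i:|\lambda_i|>\varepsilon\},\qquad v=\sum_{i\in T}\chi(\lambda_i)u_i,$$

and note that $|T|\le1/\varepsilon$. Let $\sigma(j)$ be the sum of $|\lambda_i|$ over the $i$ with $j\in H_i$, with one largest term omitted. By Lemma 5(i),

$$\sum_j\sigma(j)^2\le\sum_{i\ne i'}|\lambda_i\lambda_{i'}|\,|H_i\cap H_{i'}|\le9.$$

So $J=\{j:\sigma(j)>\varepsilon\}$ has at most $9/\varepsilon^2$ points. For $j\notin J$, at most one $i\in T$ has $j\in H_i$.

Define $v^*(j)=\chi(f(j))$ for $j\in J$. For $j\notin J$, let $v^*(j)=\chi(\lambda_i)u_i(j)$ if there is such an $i$, and $v^*(j)=0$ otherwise. Then $|w\sinh v^*|\le1$ everywhere, and (7) gives $|v-v^*|\le\varepsilon$ off $J$. We claim that

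$$\|f-w\sinh v^*\|\le4\varepsilon. \tag{8}$$

On $J$ the error is zero. If $j\notin J$ and $j\in S_i$ for some $i\in T$, then $w\sinh v^*(j)=\lambda_i$ and $|f(j)-\lambda_i|\le\sigma(j)\le\varepsilon$. At every other point, $|f(j)|\le2\varepsilon$ and $|v^*(j)|\le(1-m^{-2})M$, so that

$$|w\sinh v^*(j)|\le\tfrac12e^{1-m}\le2\varepsilon.$$

This proves (8).

The function $v+\sum_{j\in J}(v^*(j)-v(j))e_j$ is within $\varepsilon$ of $v^*$. It is a combination of the $u_i$ and $e_j$ whose coefficients have absolute sum at most

$$M/\varepsilon+(9/\varepsilon^2)(2M/\varepsilon)\le19M/\varepsilon^3.$$

Hence some $\ell\in L$ has $\|\ell-v^*\|\le2\varepsilon$. Since $w\cosh(|v^*|+1)\le e\sqrt{1+w^2}\le4$, replacing $v^*$ by $\ell$ adds at most $8\varepsilon$ to the error in (8). ∎

**THEOREM 4.** *There are a compact convex symmetric class $K\subset C[0,1]$ and a continuous $w\ge0$ with the following properties. For every $n$,*

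$$d_n(K)\ge c/\log(2n).$$

*For every $n$ there is a subspace $L$ of $C[0,1]$, of dimension at most $n$, with*

$$\sup_{f\in K}\ \inf_{\ell\in L}\|f-w\sinh\ell\|\le Cn^{-c}.$$

*Proof.* Let $m$ run through $m_0,2m_0,4m_0,\dots$, where $m_0$ is a large multiple of $2000$. To each point $j$ of the domain of each $K_m$ assign a tent function $b_{mj}$ of height one. Take their supports to be disjoint closed intervals in $(0,1]$ accumulating only at $0$. Define

$$K=\Big\{\sum_mm^{-1/2}\sum_jf_m(j)\,b_{mj}:f_m\in K_m\Big\},\qquad w=\sum_mm^{-1/2}e^{-m^3}\sum_jb_{mj}.$$

The amplitudes tend to zero, so $w$ is continuous and $K$ is compact. It is also convex and symmetric.

Given $n$, take the least $m$ in the sequence with $e^{0.0001m}\ge n$. Restriction to the peaks of the $b_{mj}$ and Lemma 5(ii) give $d_n(K)\ge1/m\ge c/\log(2n)$.

Given a small $\varepsilon$, apply Lemma 6 to each $m\le1/\varepsilon$ in the sequence. For each such $m$ and each $j$, choose a continuous function equal to $1$ on the support of $b_{mj}$ and to $0$ on all the other supports. These functions carry the spaces of Lemma 6 into $C[0,1]$. Let $L$ be the sum of the images, so that $\dim L\le\varepsilon^{-C-1}$.

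The error is at most $12\varepsilon$ on the supports with $m\le1/\varepsilon$ and at most $\sqrt\varepsilon$ on the remaining supports. Elsewhere both $f$ and $w$ vanish. Taking $\varepsilon=n^{-1/(C+1)}$ for large $n$ completes the proof. ∎

*Remark.* The exponent obtained here is very small, and we have not tried to improve it. The gain disappears when the constants are adjoined. The convex hull $K'$ of $K$ and $\pm1$ is unital, so Theorem 1 gives $\tau_n(K')\ge c/\log^4(2n)$, although $\tau_n(K)\le Cn^{-c}$.
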